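# Optimal Vectorization of Probabilistic Programs by Coupling Their Control Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many SIMD instructions are needed for Monte Carlo inference on probabilistic programs. A vectorized particle filter executes each of the $k$ transitions of a program at every step, under a mask, and so spends $kt$ instructions on $t$ steps. With many independent particles this factor cannot be avoided. We show that it can be removed by coupling the particles. Let $\Lambda$ be the sum, over the transitions, of the largest probability with which each is taken. For every $N$ and large $t$, we perform $N$ exact runs in $(1+o(1))\Lambda t$ expected instructions. Every query has at most $1+o(1)$ times its variance under independent runs. For a loop that calls one of $k$ routines at random, $N$ runs thus cost as much as one. The result extends to Feynman-Kac particle filters that resample after long stretches of simulation. We also prove matching lower bounds. The constant $\Lambda$ is optimal, and for the loop above the largest $N$ attainable with $ct$ instructions is $t^{(1+o(1))\log c/\log k}$ when $\log\log t\ll\log k\ll\log t$. Finally, with unbounded vector width, $O((\Lambda t+k)\log(1/\delta))$ instructions give additive error $\delta$ at every horizon.

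## 1 Introduction

Sampling-based inference runs a probabilistic program many times, which makes it a natural candidate for SIMD hardware, with one run in each *lane* of a vector. The obstacle is *divergence*: different runs take different branches, whereas a vector instruction executes only one piece of code.

Boreale and Collodi [1] describe programs by Probabilistic Program Graphs (PPGs) and relate their semantics to Feynman-Kac (FK) models. They derive VPF, a vectorized Particle Filtering algorithm. At each step, VPF executes all $k$ transitions of the graph and masks out the lanes to which a transition does not apply. Its instruction count is independent of the number of particles, but is $k$ times that of a single run. Here we ask what the true cost of vectorized inference is.

Consider a loop that calls one of $k$ routines uniformly at random. Many independent runs need order $k$ instructions per iteration, however they are scheduled (Section 3). Giving all lanes the same choices brings this down to one instruction. But then averaging over lanes does nothing to reduce the variance caused by those choices. One therefore expects to have to trade divergence against variance.

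We show that for long runs there is no such trade-off. The lanes can read their choices from one common word, barely longer than a single run, each skipping some letters and altering very few. Every lane then sees exactly independent choices, and *every* function of one lane is almost uncorrelated with *every* function of another (Section 4). Rejection sampling extends this to branching probabilities that depend on the store (Section 5). The resulting bound on correlations is all that the variance analysis of a particle filter needs (Section 6). We then determine how long the runs must be (Section 7). Section 8 concludes, and proofs are collected in Appendix A.

**Main contributions.**

1. A coupled execution of $N$ exact runs in $(1+o(1))\Lambda t$ instructions, with essentially the variance of independent runs, and a particle filter built on it. No mixing or regularity of the store is assumed.
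2. Matching lower bounds: optimality of $\Lambda$, and the exact exponent relating speedup, overhead and run length. Up to a constant in the exponent, the latter bound holds for all black-box algorithms, even those that adapt, copy particles and use signed weights.
3. For unbounded vector width, an algorithm that replaces the product $kt$ by the sum $\Lambda t+k$, up to a factor logarithmic in the precision.

These are results on instruction counts. The run lengths required in item 1 are large, and we make no claim about the speed of an implementation.

**Related work.** Lundén et al. [2, 3] study correctness and parallel compilation of Sequential Monte Carlo for universal languages. Automatic batching [4] and the finite state machines of Dance et al. [5] remove synchronization barriers between lanes. Wavefront methods [6, 7] regroup a large pool of runs by control location. These methods schedule independent runs, so Proposition 1 below limits their latency. Sharing random choices among lanes is a known practice in rendering [8] and in vectorized MCMC [9]. We know of no earlier way of doing so that retains the variance of independent runs for all queries. Common supersequences of independent words are studied by Jiang and Li [10].

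Our coupling produces words that are close in edit distance. Fourier analysis of shifts and noise underlies the lower bounds for that metric due to Khot and Naor [11], Krauthgamer and Rabani [12], and Andoni and Krauthgamer [13]; see [14] for its worst-case $\ell_1$ distortion. Those results concern embeddings and sketches. We need a coupling with exact product marginals, a bound on all of $L^2$, and the right dependence on $k$.

Several ingredients are adapted from other areas. The multiscale skips of Lemma 1 follow the unpredictable paths of Benjamini, Pemantle and Peres [15]. The process in Lemma 2 is a jump version of the self-repelling diffusion of Benaïm and Gauthier [16]; see also Eberle and Lörler [17]. Offering transitions at a dominating rate is classical thinning [18]. The variance recursion in Theorem 4 is standard [19, 20]. Theorem 5 combines product-form estimators [21] with a correction in the style of the parareal method [22].

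## 2 Preliminaries on product spaces

We write $[m]=\{1,\dots,m\}$. Let $E$ be an alphabet of $k\ge2$ letters and $\nu$ a probability measure on $E$ with full support. For $w\in E^L$ and a strictly increasing $\sigma:[m]\to[L]$, the word $w\circ\sigma=w_{\sigma(1)}\cdots w_{\sigma(m)}$ is a *subsequence* of $w$.

Fix an orthonormal basis $1,\chi_1,\dots,\chi_{k-1}$ of $L^2(\nu)$. For $I=\{i_1<\dots<i_j\}\subseteq[m]$ and $a\in[k-1]^j$, put $\chi_{I,a}(x)=\prod_l\chi_{a_l}(x_{i_l})$. These functions form an orthonormal basis of $L^2(\nu^m)$, and $|I|$ is called the *degree*. Those of positive degree span the space $L^2_0(\nu^m)$ of functions of mean zero.

A random increasing map $\sigma$ defines a contraction $P:L^2(\nu^m)\to L^2(\nu^L)$ by $Pf(w)=\mathrm E f(w\circ\sigma)$. It preserves degrees, since
$$P\chi_{I,a}=\sum_J\Pr(\sigma(I)=J)\,\chi_{J,a}.\tag{1}$$

## 3 Probabilistic programs

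**Guarded programs.** We use a form of PPG in which branching probabilities are explicit.

**Definition 1 (program).** A *program* has a measurable state space $\Omega$, a set of *terminated* states, a non-terminated initial state $\omega_0$, a score function $\mathrm{sc}:\Omega\to[0,1]$, and a set $E$ of $k$ *transitions*. Each $e\in E$ has a Markov kernel $\kappa_e$ and a *guard* $p_e:\Omega\to[0,1]$. On non-terminated states $\sum_ep_e=1$, and one step has law
$$\kappa(\omega,\cdot)=\sum_ep_e(\omega)\kappa_e(\omega,\cdot).$$
Terminated states never change, and have score 1 and guards 0. *Rate bounds* are numbers $\lambda_e\in(0,1]$ with $p_e\le\lambda_e$. We put $\Lambda=\sum_e\lambda_e\in[1,k]$ and $\nu(e)=\lambda_e/\Lambda$.

The PPGs of [1] have guards in $\{0,1\}$. A fractional guard abbreviates two PPG steps: sampling $e$ and branching on it. For a function $f$ of the first $t$ steps, let
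$$\gamma(f)=\mathrm E\Big[f(\omega_0,\dots,\omega_t)\prod_{i=1}^t\mathrm{sc}(\omega_i)\Big],\qquad Z=\gamma(1),$$
and assume $Z>0$. The finite approximation theorem of [1] bounds the infinite-trace semantics by means of such quantities, so they are what we shall estimate.

**Example 1 (switch loop).** In the program $\mathrm{SW}(k,n)$, states are words of length at most $n$, and those of length $n$ are terminated. The initial state is the empty word, $p_e=1/k$, $\kappa_e$ appends $e$, and all scores are 1. Here $\Lambda=1$.

**Example 2 (jump process).** In each iteration of a loop, one of $k$ routines updates a store in $\mathbb R^d$ and tests for exit. The routines are arbitrary. Their probabilities may depend on the store in any way, provided none exceeds $2/k$. Here $\Lambda=2$.

**Vector cost.** An *instruction* applies one kernel $\kappa_e$ to any subset of the $N$ lanes, with independent internal randomness in each lane. The *cost* of an algorithm is its expected number of instructions. Scoring, resampling and generating random numbers are not counted. Thus $t$ steps of VPF cost $kt$. In the switch loop, every word produced is a subsequence of the sequence of instructions issued, which has the following consequence.

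**Proposition 1 (independent lanes).** *With probability at least $1-2^{-nN/2}$, executing $N$ independent runs of $\mathrm{SW}(k,n)$ takes more than $n\min\{k/6,\;N/(2\log_2k)\}$ instructions, even if the runs are known in advance.*

## 4 Shared words

Suppose that each lane reads a random subsequence of a common random word $W$. A function of the letters at a few fixed positions will see different letters in different lanes. The number of occurrences of a letter, on the other hand, will be almost the same in all lanes. The first lemma says that, with skips at all scales, the functions that stay correlated form a space of small dimension.

In this section we fix $m\ge2$, $q>1$ and $\eta,\rho\in(0,1]$, and put
$$d=\frac{\log(2/\rho)}{\log q},\qquad \ell=\frac{2(1+\log_2m)^2}{\eta}.$$

**Lemma 1 (skipping).** *There are $L\le q(1+\eta)m+1$ and a random increasing $\sigma:[m]\to[L]$ such that $P^*P$ has at most $(2/\rho)(k\ell)^d$ eigenvalues greater than $\rho/2$ on $L^2_0(\nu^m)$.*

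A letter count can be randomized afresh by altering about $\sqrt m$ letters. The second lemma does the same for an arbitrary space of functions.

**Lemma 2 (repair).** *Let $V\subseteq L^2_0(\nu^m)$ have dimension $D$ and let $T>0$. There is a Markov kernel $F$ on $E^m$, reversible for $\nu^m$, such that $\|Fg\|\le\|g\|/T$ for all $g\in V$. Started from $\nu^m$, it alters at most $T\sqrt{mD}$ letters on average.*

Skipping and then repairing gives the coupling we need.

**Theorem 1 (shared word).** *There are $L\le q(1+\eta)m+1$ and a random triple $(W,\sigma,X)$, with $W\sim\nu^L$, $X\sim\nu^m$ and $\sigma:[m]\to[L]$ increasing, such that:*

*(a) $\mathrm E\,\#\{i:X_i\ne W_{\sigma(i)}\}\le(2/\rho)\sqrt{m(k\ell)^d}$;*

*(b) $\operatorname{Var}\mathrm E[f(X)\mid W]\le\rho\operatorname{Var}f(X)$ for every $f:E^m\to\mathbb R$.*

For fixed $k,q,\eta,\rho$, the bound in (a) is $\sqrt m$ times a power of $\log m$.

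**Remark 1.** The construction depends on the program only through its rate bounds, so the words can be drawn in advance. Concatenating independent copies preserves (b), because the conditional expectation operator becomes a tensor product. For fixed parameters, long words can therefore be generated block by block in linear expected time, although the constant is large.

## 5 Coupled execution

We now advance $N$ lanes by $n$ steps. A lane is *active* if it has neither terminated nor made $n$ steps. When $e$ is *offered* to an active lane in state $\omega$, the lane applies $\kappa_e$ with probability $p_e(\omega)/\lambda_e$ and otherwise stays where it is. Offering one letter to any set of lanes takes one instruction.

> **Algorithm 1 (coupled execution).** *Parameters:* $q>1$ and $\varepsilon,\rho\in(0,1]$.
>
> 1. Apply Theorem 1 with $m=\lceil\Lambda n\rceil$ and $\eta=\varepsilon/2$. Draw $W$. Independently for each lane, draw $(\sigma,X)$ from its conditional law given $W$.
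> 2. For $j=1,\dots,L$, consider the lanes with $\sigma(i)=j$ for some $i$. Offer $W_j$ at once to all those with $X_i=W_j$. Offer $X_i$ separately to each of the others.
> 3. While some lane is active, offer it separately a fresh letter drawn from $\nu$.

**Theorem 2 (coupled execution).** *Consider any program, and let the $N$ lanes start from independent states. Suppose that*
$$n\ge\Big(\frac{16N}{\varepsilon\rho}\Big)^2\Big(\frac{4k(1+\log_2(kn))^2}{\varepsilon}\Big)^{\log(2/\rho)/\log q}.\tag{2}$$
*Then Algorithm 1 has cost at most $(1+\varepsilon)q\Lambda n$, and its traces $Y^1,\dots,Y^N$ satisfy:*

*(a) each $Y^i$ has exactly the law of $n$ steps of the program from its starting state;*

*(b) for all square-integrable $g_1,\dots,g_N$,*
$$\operatorname{Var}\sum_ig_i(Y^i)\le(1+(N-1)\rho)\sum_i\operatorname{Var}g_i(Y^i);$$

*(c) if the $g_i$ take values in $\{0,1\}$, the law of $(g_i(Y^i))_i$ is within total variation distance $N\sqrt\rho/2$ of its law under independent runs.*

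Take $q=1+\varepsilon$ and $\rho=\varepsilon/N$. The cost is then at most $(1+\varepsilon)^2\Lambda n$, and variances grow by a factor of at most $1+\varepsilon$. For fixed $\varepsilon$, condition (2) holds for all $n\ge n_0$, where $n_0=(k\log N)^{O(\log N)}$. By (c), the confidence intervals of statistical model checking also remain valid, with a loss of coverage that can be made as small as desired.

**Example 3.** For the jump process of Example 2, any fixed number of lanes can be run at $2+o(1)$ instructions per step, whereas VPF uses $k$.

When branching probabilities are constant, the shape of the graph does not matter. Say that a program has *Markov control* if its non-terminated states are pairs of a store and a checkpoint, and $E$ is the edge set of a strongly connected graph on the checkpoints. We require that $p_e$ be a positive constant at the source of $e$ and zero elsewhere, and that $\kappa_e$ lead to the target of $e$ or to termination.

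**Theorem 3 (Markov control).** *Fix a program with Markov control, and fix $N,\rho,\varepsilon$. For all sufficiently large $n$, properties (a)–(c) of Theorem 2 can be achieved at cost at most $(1+\varepsilon)n$.*

## 6 Feynman-Kac models

**The coupled particle filter.** Divide the horizon $t=Rn$ into $R$ stretches of $n$ steps, as when simulation alternates with observations. Let $G_j$ be the product of the scores in stretch $j$. For a trace $y$ of $j-1$ stretches, let $Q_jg(y)=\mathrm E[G_j(Y)g(Y)]$, where $Y$ extends $y$ by $n$ steps. Put $\gamma_j=\delta_{\omega_0}Q_1\cdots Q_j$ and $Z_j=\gamma_j(1)$, so that $\gamma_R=\gamma$.

> **Algorithm 2 (coupled particle filter).** Set $\Gamma_0=\delta_{\omega_0}$. For $j=1,\dots,R$:
>
> 1. If $\Gamma_{j-1}=0$, set $\Gamma_j=0$ and skip steps 2 and 3. Otherwise each lane independently draws a trace from $\Gamma_{j-1}/\Gamma_{j-1}(1)$.
> 2. Extend the traces to $Y^1,\dots,Y^N$ by Algorithm 1, with $\rho=\varepsilon/N$.
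> 3. Set $\Gamma_j=\Gamma_{j-1}(1)\,N^{-1}\sum_iG_j(Y^i)\delta_{Y^i}$.

With independent extensions in step 2, this is the ordinary bootstrap filter, which costs $kt$ when vectorized as in VPF. Writing $f_j=Q_{j+1}\cdots Q_Rf$, the asymptotic variance of $\Gamma_R(f)/Z$ for that filter is [19]
$$\mathsf v(f)=Z^{-2}\sum_{j=1}^R\big[Z_{j-1}\gamma_j(G_jf_j^2)-\gamma(f)^2\big].$$
The coupled filter has essentially the same leading term. Its remainder involves the finite stability constant
$$b=\max_{1\le j\le l\le R}\ (Z_{j-1}/Z_l)^2\,\big\|Q_j\big(G_j(Q_{j+1}\cdots Q_l1)^2\big)\big\|_\infty .$$

**Theorem 4 (coupled filtering).** *Assume (2) with $\rho=\varepsilon/N$. Algorithm 2 has cost at most $(1+\varepsilon)q\Lambda t$. For $|f|\le1$, the estimate $\Gamma_R(f)$ is unbiased for $\gamma(f)$. If $N\ge2bR$, then*
$$\operatorname{Var}\frac{\Gamma_R(f)}Z\le(1+\varepsilon)\frac{\mathsf v(f)}N+\Big(\frac{2bR}N\Big)^2.$$

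**Unbounded width.** In the idealized model of [1], an instruction has unit cost however many lanes there are. Additional lanes can then take the place of long runs. The idea is to let each lane leave the common word a few times, and to cancel the low-degree part of the error by signed weights.

**Theorem 5 (additive cost).** *For every program, horizon $t$, query $|f|\le1$ and $\delta\in(0,1/2]$, one can estimate $\gamma(f)$ with root mean square error at most $\delta$ using*
$$O\big((\Lambda t+k)\log(1/\delta)\big)$$
*instructions and $(2\Lambda t)^{O(\log(1/\delta))}$ lanes.*

Conditioning may occur at every step here. For the posterior expectation $\gamma(f)/Z$, one takes $\delta$ to be a small multiple of a lower bound on $Z$. The evidence thus enters the instruction count only through its logarithm.

## 7 Lower bounds

Call an execution on $N$ lanes *efficient* if, for every query $f$, the average of $f$ over the lanes has mean square error at most $2\operatorname{Var}(f)/N$. Let $N^*(k,n,c)$ be the largest $N$ for which $\mathrm{SW}(k,n)$ has an efficient execution of cost at most $cn$. This measures the speedup that vectorization can deliver at overhead $c$.

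The obstruction comes from patterns of length about $\log n/\log k$. Only a small fraction of them occur close together in the instruction sequence, and all lanes must draw on that fraction. Theorem 2 turns out to reach this limit.

**Theorem 6 (exact speedup).** *Fix $c>1$, and let $n,k\to\infty$ with $\log\log n=o(\log k)$ and $\log k=o(\log n)$. Then*
$$N^*(k,n,c)=n^{(1+o(1))\log c/\log k}.$$

More elaborate estimators do not remove the need for long runs. A *black-box algorithm of width $N$* may store and copy any number of states. It creates new states only through instructions, each applied to at most $N$ stored states of its choice, regardless of the guards. It learns the value of $f$ on each complete trace it creates. It may be adaptive and randomized, and its output is arbitrary.

**Theorem 7 (black-box algorithms).** *For all $c,K\ge1$ there is a constant $C$ with the following property. Let $k\ge C$ and $n\ge2$. Suppose that, for every $f:E^n\to\mathbb R$, a black-box algorithm of width $N$ for $\mathrm{SW}(k,n)$ has cost at most $cn$ and mean square error at most $K\operatorname{Var}(f)/N$. Then $N\le C^{1+\log n/\log k}$.*

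Hence, for large $N$ and $k\ge\log N$, linear speedup at constant overhead becomes possible at run length $k^{\Theta(\log N)}$. Finally, the constant $\Lambda$ cannot be lowered, and sufficiently dense conditioning restores the factor $k$.

**Proposition 2 (optimality of the parameters).**

*(a) For any rate bounds with $\Lambda\ge1$, there is a program for which every efficient execution of $n$ steps on $N>4k$ lanes costs at least $(1-4k/N-o(1))\Lambda n$, as $n\to\infty$.*

*(b) Among programs with $\Lambda=1$ and $Z=k^{-t}$, finding a posterior probability to within $1/3$, with probability $2/3$, has worst-case black-box cost $\Omega(kt)$. This holds at any width, with scores visible.*

## 8 Conclusion

**Divergence and variance (Sections 4–6).** The factor $k$ paid by VPF is necessary for independent particles, but Monte Carlo estimates only need particles that are almost uncorrelated. Such particles can share nearly all their control flow. When resampling is infrequent, the cost per step falls to $\Lambda$.

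**Limits (Section 7).** Linear speedup at constant overhead requires runs of length $k^{\Theta(\log N)}$. In the worst case nothing is gained when guards are arbitrary predicates on the store, since then $\Lambda=k$, or when observations determine every branch.

**Future directions.** For fixed $k$, our upper and lower bounds on $\log N^*$ differ by a factor of order $\log\log n$. We do not know whether the quasi-polynomial width in Theorem 5 is necessary. On the practical side, one could apply Lemma 2 only to a few statistics relevant to a given query, which might allow much shorter runs.

## A Proofs

### A.1 Proofs for Sections 3 and 4

**Proof of Proposition 1.** Let $c$ be the minimum in the statement; we may assume $c\ge1$. A word of length $L=\lfloor cn\rfloor$ has at most $\binom Ln\le(3c)^n$ subsequences of length $n$. Hence the probability that some such word contains all $N$ runs is at most
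$$k^{cn}(3c/k)^{nN}\le2^{nN/2}\,2^{-nN}.\qquad\square$$

**Proof of Lemma 1.** Put $m'=\lfloor(1+\eta)m\rfloor$ and $L=\lceil qm'\rceil$. We take $\sigma=\sigma_2\circ\sigma_1$, with independent $\sigma_1:[m]\to[m']$ and $\sigma_2:[m']\to[L]$. The associated operators satisfy $P=P_2P_1$.

Let $h=\lfloor\log_2m\rfloor$ and $\theta=\eta/(h+1)$. For $0\le s\le h$ and each multiple $i\in[m]$ of $2^s$, draw $U_{s,i}$ independently and uniformly from $\{0,\dots,\lfloor\theta2^s\rfloor\}$. Set
$$\sigma_1(i)=i+\sum_s\sum_{i'\le i}U_{s,i'},\qquad\sigma_1(0)=0.$$
The skips total at most $(h+1)\theta m=\eta m$, so $\sigma_1$ maps into $[m']$.

An interval $(i,i+g]$ contains a multiple of $2^s$, where $s=\lfloor\log_2g\rfloor$. The increment of $\sigma_1$ over this interval therefore takes any given value with probability at most $1/(\theta2^s)\le2/(\theta g)$. Increments over disjoint intervals are independent. If $\{0\}\cup I$ has successive gaps $g_1,\dots,g_j$, then (1) gives
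$$\|P_1\chi_{I,a}\|^2\le\max_J\Pr(\sigma_1(I)=J)\le\prod_{l=1}^j\frac2{\theta g_l}.$$
Now $\sum_{g\le m}2/(\theta g)\le\ell$, and $P_2$ is a contraction. So the trace of $P^*P$ on degrees $1,\dots,\lfloor d\rfloor$ is at most
$$\sum_{1\le j\le d}((k-1)\ell)^j\le(k\ell)^d.$$
These degrees contribute at most $(2/\rho)(k\ell)^d$ eigenvalues above $\rho/2$.

Let $\sigma_2$ enumerate a uniformly random $m'$-subset of $[L]$. Consider the matrix $\Pr(\sigma_2(I)=J)$, indexed by sets of size $j$. Its row sums are 1. Its column sums are $\Pr(J\subseteq\operatorname{range}\sigma_2)\le q^{-j}$. By Schur's test, $\|P_2\|^2\le q^{-j}$ on degree $j$. For $j>d$ this is less than $\rho/2$, so the remaining degrees contribute no such eigenvalue. $\square$

**Proof of Lemma 2.** Write $\mu=\nu^m$. Let $r(x,y)=\nu(y_i)$ if $x$ and $y$ differ exactly at position $i$, and $r(x,y)=0$ otherwise. Then $\mu(x)r(x,y)$ is symmetric and $\sum_yr(x,y)\le m$. The operator $\mathcal Lg(x)=\sum_yr(x,y)(g(x)-g(y))$ multiplies $\chi_{I,a}$ by $|I|$. It is thus invertible on $L^2_0$, with $\|\mathcal L^{-1}\|\le1$.

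Let the components of $\Phi:E^m\to\mathbb R^D$ be an orthonormal basis of $V$, and put $\Psi=\mathcal L^{-1}\Phi$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^D$. Start a process $(x_s,v_s)$ from $\mu\otimes\varphi$, with
$$\dot v_s=-\Phi(x_s),\qquad x\to y\ \text{ at rate }\ r(x,y)\,\langle v,\Psi(y)-\Psi(x)\rangle_+ .$$
Since $|v_s|$ grows at most linearly, the process does not explode.

*Stationarity.* Let $H(x,v)$ be the total jump rate. Along any path,
$$H(x,v)-H(x,-v)=-\langle v,\mathcal L\Psi(x)\rangle=-\langle v,\Phi(x)\rangle=\frac{d}{ds}\frac{|v|^2}2.\tag{3}$$
A path on $[0,s]$ is determined by its initial point and the times and targets of its jumps. Its density is
$$\mu(x_0)\,\varphi(v_0)\exp\Big(-\int_0^sH(x_u,v_u)\,du\Big)\prod_{\text{jumps }x\to y}r(x,y)\langle v,\Psi(y)-\Psi(x)\rangle_+ .$$
The reversed path $(x_{s-u},-v_{s-u})_u$ obeys the same differential equation, and we compare its density factor by factor. The positive parts are unchanged. The product $\mu(x_0)\prod r(x,y)$ is unchanged by symmetry. The product of the Gaussian and exponential factors is unchanged by (3). Moreover, reversal reflects the jump times and, for given times, sends $v_0$ to a translate of $-v_0$, so it preserves Lebesgue measure. The reversed process therefore has the same law as the original. In particular $(x_s,v_s)\sim\mu\otimes\varphi$, and $(x_0,x_s)$ is exchangeable.

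*The kernel.* Let $F$ send $x_0$ to $x_S$, where $S$ is independent and uniform on $[0,T]$. By the above, $F$ is reversible. For $g=\langle a,\Phi\rangle$,
$$Fg(x)=\frac1T\,\mathrm E\big[\langle a,v_0-v_T\rangle\mid x_0=x\big]=-\frac1T\,\mathrm E\big[\langle a,v_T\rangle\mid x_0=x\big].$$
As $v_T$ is standard Gaussian, $\|Fg\|\le|a|/T=\|g\|/T$.

*The number of jumps.* We have
$$\sum_{x,y}\mu(x)r(x,y)|\Psi(y)-\Psi(x)|^2=2\sum_{j=1}^D\langle\Phi_j,\mathcal L^{-1}\Phi_j\rangle\le2D.$$
By stationarity and Cauchy–Schwarz, the mean jump rate is
$$\frac1{\sqrt{2\pi}}\sum_{x,y}\mu(x)r(x,y)|\Psi(y)-\Psi(x)|\le\sqrt{mD}.$$
Each jump alters one letter. $\square$

**Proof of Theorem 1.** Take $\sigma$ from Lemma 1, independent of $W\sim\nu^L$, so that $W\circ\sigma\sim\nu^m$. Let $V\subseteq L_0^2$ be spanned by the eigenvectors of $P^*P$ with eigenvalue above $\rho/2$. Take $F$ from Lemma 2 with $T=\sqrt{2/\rho}$, and draw $X$ from $F(W\circ\sigma,\cdot)$. Then $X\sim\nu^m$, and (a) follows from the two lemmas.

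For (b), let $f\in L_0^2$. Then $Ff\in L_0^2$ and $\mathrm E[f(X)\mid W]=PFf(W)$. Let $\Pi$ be the orthogonal projection onto $V$. Since $F$ is self-adjoint, $\|\Pi F\|=\|F\Pi\|\le1/T$. Thus
$$\|PFf\|^2\le\|\Pi Ff\|^2+\tfrac\rho2\|Ff\|^2\le\rho\|f\|^2.\qquad\square$$

### A.2 Proofs for Sections 5 and 6

**Proof of Theorem 2.** The letters offered to one lane are independent with law $\nu$. In state $\omega$, an offer leads to transition $e$ with probability $\nu(e)p_e(\omega)/\lambda_e=p_e(\omega)/\Lambda$. So it is accepted with probability $1/\Lambda$, and an accepted step has law $\kappa(\omega,\cdot)$. This proves (a).

Let $\bar g_i(x)$ be the mean of $g_i(Y^i)$ given that lane $i$ has $X=x$. Applying Theorem 1(b) to $\bar g_i$ gives
$$\operatorname{Var}\mathrm E[g_i(Y^i)\mid W]\le\rho\operatorname{Var}g_i(Y^i).\tag{4}$$
The lanes are independent given $W$. Hence the covariance of two different terms is at most $\rho$ times the product of their standard deviations, which yields (b). By the same conditional independence, the distance in (c) is at most $\sum_i\mathrm E\,|\mathrm E[g_i\mid W]-\mathrm Eg_i|$. By (4), this is at most $N\sqrt\rho/2$.

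For the cost, note that $n\le m\le\min\{kn,2\Lambda n\}$, and that (2) implies $n\ge256/\varepsilon^2$ and $N\le\varepsilon\sqrt n/16$. There are three contributions.

- The shared offers number $L\le q(1+\varepsilon/2)\Lambda n+3q\le(1+5\varepsilon/8)q\Lambda n$.
- By Theorem 1(a) and (2), the separate offers in step 2 number at most $(\varepsilon/8)\sqrt{mn}\le\varepsilon\Lambda n/4$ on average.
- After step 2, the number of steps a lane still needs is stochastically at most $(n-B)_+$, where $B\sim\mathrm{Bin}(m,1/\Lambda)$. Since $n\le\mathrm EB\le n+1$, its mean is at most $\sqrt{n+1}$. Each step takes $\Lambda$ offers on average, so step 3 costs at most $N\Lambda\sqrt{n+1}\le\varepsilon\Lambda n/8$.

Their sum is at most $(1+\varepsilon)q\Lambda n$. $\square$

**Proof of Theorem 3.** A lane may draw its control path in advance, as an irreducible finite Markov chain, and follow it while active. Fix a checkpoint $S$. The excursions from $S$ are independent and identically distributed. Their length $\tau$ has finite mean $\bar\tau$ and finite variance. Choose $M$ with $\mathrm E[\tau;\tau>M]\le\eta\bar\tau/N$.

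Take as letters the excursions of length at most $M$, together with a letter $*$ for all longer ones, with their natural probabilities. Apply Theorem 1 with $m=\lceil n/\bar\tau\rceil$. (Letters of probability zero are dropped, and a one-letter alphabet needs no coupling.) Each lane first walks separately to $S$. It then follows its word $X$ as in step 2 of Algorithm 1, executing a whole excursion per letter. For each $*$ it draws a long excursion from the conditional law and executes it separately. Any remaining steps are also made separately. Properties (a)–(c) follow as in Theorem 2.

The shared letters cost at most $L\bar\tau\le q(1+\eta)n+O(1)$, and the letters $*$ at most $\eta n+O(1)$. Altered letters cost $o(n)$ by Theorem 1(a). The initial and final parts cost $O(\sqrt n)$. It remains to take $q-1$ and $\eta$ small. $\square$

**Proof of Theorem 4.** The cost follows from Theorem 2. Conditionally on the first $j-1$ rounds, Theorem 2 also shows that $\Gamma_j(g)$ has mean $\Gamma_{j-1}(Q_jg)$ and variance at most
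$$\frac{1+\varepsilon}N\Big[\Gamma_{j-1}(1)\,\Gamma_{j-1}\big(Q_j(G_jg^2)\big)-\Gamma_{j-1}(Q_jg)^2\Big].\tag{5}$$
Thus $(\Gamma_j(Q_{j+1}\cdots Q_lg))_{0\le j\le l}$ is a martingale. It follows that $\Gamma_l(g)$ is unbiased for $\gamma_l(g)$, and that its variance is the sum of the expected conditional variances.

Put $x=(1+\varepsilon)b/N$ and $u_l=\sup_{|g|\le1}\operatorname{Var}(\Gamma_l(g))/Z_l^2$, so that $u_0=0$. Drop the negative term in (5), and use the definition of $b$ and the bound $\mathrm E\,\Gamma_{j-1}(1)^2\le Z_{j-1}^2(1+u_{j-1})$. This gives $u_l\le x\sum_{j=1}^l(1+u_{j-1})$. By induction, $1+u_l\le(1+x)^l$.

Now take $g=f_j$ in (5), and let $h=Q_j(G_jf_j^2)$. By Cauchy–Schwarz,
$$\operatorname{Cov}\big(\Gamma_{j-1}(1),\Gamma_{j-1}(h)\big)\le u_{j-1}Z_{j-1}^2\|h\|_\infty\le u_{j-1}bZ^2.$$
Also $\mathrm E\,\Gamma_{j-1}(Q_jf_j)^2\ge\gamma(f)^2$. Summing over $j$, we obtain
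$$\operatorname{Var}\frac{\Gamma_R(f)}Z\le(1+\varepsilon)\frac{\mathsf v(f)}N+x\sum_{j=1}^Ru_{j-1}.$$
The last term is at most $(1+x)^R-1-Rx\le(Rx)^2$, because $Rx\le2bR/N\le1$. $\square$

**Proof of Theorem 5.** If $\ln(1/\delta)>t$, average $\lceil\delta^{-2}\rceil$ independent weighted runs, at cost $kt$. Otherwise let $m=\lceil\Lambda(2t+8\ln(2/\delta))\rceil=O(\Lambda t)$.

Offer a word $x\in E^m$ to a lane that stops after $t$ steps. Let the lane return $f$ times the product of its scores, or 0 if it is still active at the end. Write $g(x)$ for the mean of this value, so that $|g|\le1$. By a Chernoff bound on the number of accepted offers, $|\nu^m(g)-\gamma(f)|\le\delta/2$.

Draw $W\sim\nu^{8m}$, and let $\nu_i$ be the empirical measure of its $i$-th group of eight letters. With $r=\lceil2\log_2(4/\delta)\rceil$, define the signed measure and the coefficients
$$\alpha=\sum_{|I|\le r}\ \bigotimes_{i\in I}(\nu-\nu_i)\bigotimes_{i\notin I}\nu_i,\qquad A_J=\Big(\bigotimes_{i\in J}(\nu_i-\nu)\bigotimes_{i\notin J}\nu\Big)(g),$$
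where $I,J\subseteq[m]$ and factor $i$ acts on coordinate $i$. Writing $\nu_i=\nu+(\nu_i-\nu)$ shows that term $I$ of $\alpha(g)$ equals $(-1)^{|I|}\sum_{J\supseteq I}A_J$. The alternating binomial identity then gives
$$\alpha(g)=\nu^m(g)+(-1)^r\sum_{|J|>r}\binom{|J|-1}{r}A_J .$$
The variables $\nu_i(\chi_a)$ are centred and have variance $1/8$. They are orthogonal for different $a$ and independent for different $i$. So the $A_J$ are orthogonal, with $\mathrm EA_J^2=8^{-|J|}\sum_a\langle g,\chi_{J,a}\rangle^2$. Bounding the binomial coefficient by $2^{|J|}$ yields
$$\mathrm E\big(\alpha(g)-\nu^m(g)\big)^2\le2^{-r}\le(\delta/4)^2.$$

Expanded, $\alpha$ is a sum of $M\le(2m+1)^r$ product probability measures with signs $\pm1$. Each lane picks one of them uniformly, is offered a word drawn from it, and multiplies its return value by $\pm M$. Given $W$, these values are independent with mean $\alpha(g)$. Their average over $\lceil16M^2/\delta^2\rceil$ lanes has root mean square error at most $\delta/4$. The three errors add up to at most $\delta$.

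Finally, a word drawn from term $I$ splits at the positions of $I$ into at most $r+1$ subsequences of $W$. It is therefore a subsequence of $(WU)^rW$, where $U$ lists all of $E$. This word, of length $8m(r+1)+kr$, serves as the instruction sequence for all lanes. $\square$

### A.3 Proofs for Section 7

Fix positive integers $r\le B$ and $h$ with $hB\le n$. Given $x\in E^n$, choose uniformly one of its first $h$ blocks of length $B$, and read in order the letters at a uniform $r$-subset of that block's positions. Let $\pi(x)$ be the law of the resulting *pattern*, viewed as a vector indexed by $E^r$. For uniform $X$, the mean of $\pi(X)$ is the uniform vector $u$. For a standard Gaussian vector $g$ indexed by $E^r$, put $f_g(x)=\sqrt h\,\langle g,\pi(x)\rangle$.

**Lemma 3 (patterns).**

*(a) $\mathrm E_g\operatorname{Var}f_g\le\min\{1,\ (1+B/k)^r/\binom Br\}$.*

*(b) For every word $W$ of length $L$ and integer $s\ge B$, there is a set $\mathcal A$ of at most $L\binom sr$ patterns such that $\pi(x)(\mathcal A^c)\le L/(sh)$ for every subsequence $x\in E^n$ of $W$.*

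**Proof.** (a) Let $\pi_1(X)$ be the pattern law of the first block. Blocks are independent, so
$$\mathrm E_g\operatorname{Var}f_g=\mathrm E|\pi_1(X)-u|^2\le\mathrm E|\pi_1(X)|^2\le1.$$
Here $\mathrm E|\pi_1(X)|^2$ is the probability that two independent $r$-subsets $I,J$ of the block read the same pattern. List their elements in increasing order. The edges $\{i_l,j_l\}$ with $i_l\ne j_l$ form a forest, because the increasing partial injection $i_l\mapsto j_l$ has no cycles other than fixed points. Given $I$ and $J$, the probability is therefore $k^{-\#\{l:\,i_l\ne j_l\}}$. Its sum over $J$ is at most $(1+B/k)^r$.

(b) Let $\mathcal A$ consist of the patterns that are subsequences of at most $s$ consecutive letters of $W$. Fix an embedding of $x$ in $W$. Its blocks span disjoint intervals, so at most $L/s$ of them span more than $s$ letters. The other blocks produce only patterns in $\mathcal A$. $\square$

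We shall also use that, by Cauchy–Schwarz, every real vector $p$ satisfies
$$|p-u|^2\ge\big(p(\mathcal A)-|\mathcal A|k^{-r}\big)^2/|\mathcal A|.\tag{6}$$

**Proof of Theorem 6.** *Lower bound on $N^*$.* Fix $1<q<c$, $\delta\in(0,1)$ and $\varepsilon\in(0,1]$ with $(1+\varepsilon)q\le c$. Let $N=\lfloor q^{(1-\delta)\log n/\log k}\rfloor$ and $\rho=1/N$. By the hypotheses, $N=n^{o(1)}$, $k=n^{o(1)}$ and $\log(kn)=k^{o(1)}$. The right side of (2) is therefore $n^{1-\delta+o(1)}$. So Theorem 2 gives an efficient execution of cost at most $cn$. Now let $q\to c$ and $\delta\to0$.

*Upper bound.* Fix $\eta\in(0,1/2)$, and set
$$r=\Big\lceil(1+\eta)\frac{\log n}{\log k}\Big\rceil,\quad B=\lceil r/\eta\rceil,\quad h=\lfloor n/B\rfloor,\quad s=\lceil c(1+\eta)^3B\rceil .$$
Then $r\to\infty$, $B/k\to0$ and $\binom sr=n^{o(1)}$. Consider an efficient execution of cost at most $cn$. Let $p$ be the average of $\pi$ over its lanes.

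By Markov's inequality, with probability at least $\eta/2$ its instruction word has length $L\le(1+\eta)cn$. On this event $L/(sh)\le1/(1+\eta)$ for large $n$. Lemma 3(b) then gives a set $\mathcal A$ with $p(\mathcal A)\ge\eta/2$ and $|\mathcal A|\le2cn\binom sr$. Since $k^r\ge n^{1+\eta}$, we have $|\mathcal A|k^{-r}\to0$.

The mean square error for $f_g$, averaged over $g$, equals $h\,\mathrm E|p-u|^2$. By (6) it is at least $c'/\big(B\binom sr\big)$, where $c'>0$ depends only on $c$ and $\eta$. Efficiency and Lemma 3(a) now give
$$N\le\frac{2B}{c'}\Big(1+\frac Bk\Big)^r\frac{\binom sr}{\binom Br}\le\Big(\frac{c(1+\eta)^3}{1-\eta}+o(1)\Big)^r,$$
where we used $\binom sr/\binom Br\le(s/(B-r))^r$. Let $\eta\to0$. $\square$

**Proof of Theorem 7.** We may assume $N\ge128K$. Let $B=r=\lceil2\log(8cn)/\log k\rceil$ and $h=\lfloor n/(2r)\rfloor$. For $C$ large enough, $r\le n/2$ and $r\le2+2\log n/\log k$. In particular $h\ge n/(4r)$. Draw the query
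$$f(x)=g_0+\xi(x')+f_g(x),$$
where $x'$ is the prefix of $x$ of length $hr$, and $g_0$, the $\xi(x')$ and the entries of $g$ are independent standard Gaussians. This query depends only on $x'$. By Lemma 3(a), $\mathrm E\operatorname{Var}f\le2$.

Let $\mathcal Q$ be the set of prefixes on which the algorithm learns $f$. Its decisions depend only on its own randomness and on the values already seen. Given those, $f$ therefore has the usual Gaussian conditional law given its values on $\mathcal Q$. The conditional variance $v$ of the mean of $f$ is thus the error of the best linear predictor. That is, for some weights $\alpha$ supported on $\mathcal Q$,
$$v=\Big(\sum_{x'}\alpha(x')-1\Big)^2+\sum_{x'\in E^{hr}}\big(\alpha(x')-k^{-hr}\big)^2+h|p-u|^2,\qquad p=\sum_{x'}\alpha(x')\pi(x').\tag{7}$$
No estimator has average squared error below $\mathrm Ev$, so $\mathrm Ev\le2K/N$. By Markov's inequality, some outcome has both $v\le8K/N$ and an instruction word of length $L\le2cn$. Fix such an outcome.

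Completing a prefix takes at least $n/2$ kernel applications, and these are distinct for distinct prefixes. Hence $|\mathcal Q|\le2NL/n\le4cN$. The second term of (7) now gives
$$\|\alpha\|_1\le1+\sqrt{|\mathcal Q|\,v}\le a:=1+\sqrt{32cK}.$$
Since $v\le1/16$, the first term gives $\sum\alpha\ge3/4$.

Apply Lemma 3(b) with $s=\lceil32ca\rceil r$. Then $L/(sh)\le1/(4a)$, so $p(\mathcal A)\ge3/4-1/4=1/2$. Also $|\mathcal A|\le2cn\beta^r$, where $\beta=3\lceil32ca\rceil$. If $C\ge\beta^2$, then $|\mathcal A|k^{-r}\le2cnk^{-r/2}\le1/4$. By (6) and the third term of (7),
$$\frac{8K}N\ge\frac h{16|\mathcal A|}\ge\frac1{128\,c\,r\beta^r}.$$
The claim follows from $r\le2+2\log n/\log k$. $\square$

**Proof of Proposition 2.** (a) Let the first step store a uniformly random mode $e\in E$. In mode $e$, later steps use fixed probabilities that respect the rate bounds and have $p_e=\lambda_e$. This is possible because $\lambda_e\le1\le\Lambda$.

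Let $B_e$ be the event that a run has mode $e$ and uses transition $e$ at least $(1-\eta)\lambda_en$ times. For large $n$, $\Pr(B_e)\ge1/(2k)$. Efficiency for the indicator of $B_e$ shows that the probability of no lane lying in $B_e$ is at most $2/(N\Pr(B_e))\le4k/N$. So the expected number of instructions for $e$ is at least $(1-4k/N)(1-\eta)\lambda_en$. Sum over $e$ and let $\eta\to0$.

(b) Draw a uniform word $y\in E^t$ and a uniform bit. Take a switch loop that never terminates, with horizon $t$, and give score 1 to prefixes of $y$ and score 0 to all other words. Let the query return the bit at $y$ and 0 elsewhere. Then $Z=k^{-t}$, and the posterior expectation equals the bit.

An algorithm that succeeds with probability $2/3$ must create $y$ with probability at least $1/3$. If it stops earlier, continue it by a systematic search, for the sake of the analysis. When it first creates $y_1\cdots y_i$, the letter $y_{i+1}$ is uniform given all it has seen. Each instruction tests at most one value of that letter. So, conditionally on the past, each letter takes more than $k/2$ instructions with probability at least $1/2$. By a Chernoff bound, creating $y$ takes at least $kt/8$ instructions with probability $1-o(1)$ as $t\to\infty$. The average cost of the original algorithm is thus at least $(1/3-o(1))\,kt/8$. $\square$
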